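# Generating All Polynomial Invariants of Two-Variable Rational Loops with Symbolic Initial Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complete methods for generating polynomial loop invariants rely on linear updates or on closed forms. We remove this restriction for loops in two variables with symbolic initial values. For an arbitrary rational update with algebraic coefficients and non-zero Jacobian, we compute the ideal of all polynomial invariants. In particular, it is decidable whether a dominant rational map of the plane over $\overline{\mathbb Q}$ has a non-constant rational first integral. This settles the discrete analogue of Poincaré's problem.

The main step is a degree bound in characteristic zero. Suppose that a non-invertible dominant map of degree $D$ preserves a pencil with irreducible general member, and acts on its base by a Möbius transformation. Then the pencil has degree at most $D^{408}$.

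Under the same assumptions on the updates, the algorithm extends to multi-path loops in two variables. It also extends to single-path loops made of independent blocks, each affine or in at most two variables, and so finds the invariants that involve the loop counter.

## 1 Introduction

### 1.1 Overview

Humenberger, Jaroschek and Kovács [15] study loops whose assignments are rational functions and whose initial values are symbols. They compute all polynomial invariants when the variables have closed forms built from C-finite and hypergeometric sequences, and they name non-linear recurrences as a direction for further work.

Non-linear recurrences usually have no closed forms. One can still search for invariants degree by degree, but nothing indicates when to stop. With symbolic initial values, the invariants of the loop $v:=f(v)$ are governed by the rational *first integrals* of $f$, the solutions of $h\circ f=h$. The stopping problem is therefore the discrete form of Poincaré's question of how to recognize that a differential equation has a rational first integral.

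We solve this problem in two variables for all updates over $\overline{\mathbb Q}$ with non-zero Jacobian. We assume nothing about their degree, their invertibility, or the way the two variables depend on each other. There are three results.

- For a non-invertible map of degree $D$, a primitive solution of $t\circ f=\tau(t)$, with $\tau$ a Möbius transformation, has degree at most $D^{408}$ (Theorem 4.1).
- For every such update, invertible or not, we compute the field of all functions whose iterates have bounded degree (Proposition 5.1).
- We compute all first integrals and all polynomial invariants. This also works for independent blocks that are affine or have at most two variables, and for multi-path loops in two variables (Theorems 5.2 and 5.3).

The proof of the degree bound studies the unknown pencil $t=\text{const}$, of degree $\delta$. We construct a curve of degree $O(D^3\log 2\delta)$ that contains all but at most one component of every member of the pencil. Apart from some special cases that we treat directly, logarithmic forms then produce a second function which has small degree both in the plane and along the pencil. This bounds $\delta$ in terms of $D$ and $\log\delta$.

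Section 2 fixes notation, and Section 3 reduces invariant generation to a question about pencils. The degree bound is proved in Section 4 and the algorithm is given in Section 5. Section 6 lists what remains open.

### 1.2 Related Work

The full invariant ideal is computable for P-solvable loops [18, 19], for their hypergeometric extension [15, 16], and for affine programs [14]. For general polynomial updates, the methods of [4, 21] find invariants up to a given degree, and [2] searches for combinations of variables that have closed forms. With concrete initial values and arbitrarily many variables, the full ideal is uncomputable for polynomial programs [14], and computing it is Skolem-hard for single-path loops [23].

The closest earlier work concerns *birational* maps of the plane. These are classified by their degree growth [6, 12]. Cantat, Déserti and Xie [10] prove that a birational map without exponential degree growth preserves a pencil whose degree is bounded in terms of the degree of the map. Theorem 4.1 is the counterpart for non-invertible maps, to which that classification does not apply. Our treatment of birational maps rests on [6, 12].

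For non-invertible maps, Dabija and Jonsson [11] describe the pencils preserved by regular endomorphisms of $\mathbb P^2$. Favre and Pereira [13] classify invariant foliations up to changes of coordinates, which gives no degree bound in the original coordinates. An algorithm for the continuous Poincaré problem is given in the recent preprint [24], which we do not use.

Our intersection calculus follows [7, 9]. The use of logarithmic forms goes back to Darboux and Jouanolou [17], and was applied to maps in [8]. The link between generic orbits and first integrals is known [1, 5], and we include a short proof of the version we need.

## 2 Preliminaries

Let $k$ be an algebraically closed field of characteristic zero. In all statements about algorithms, $k=\overline{\mathbb Q}$. For standard facts on surfaces we refer to [3].

### 2.1 Rational Maps and Intersection Numbers

Let $M=k(x,y)$. The *degree* of a rational function is the larger of the total degrees of its numerator and denominator. By Lüroth's theorem, a subfield of $M$ of transcendence degree one over $k$ has the form $k(t)$. For $R\in k(T)$ we have $\deg R(t)=\deg R\cdot\deg t$. A non-constant $t$ is *primitive* if $k(t)$ is algebraically closed in $M$. This means that the general curve $t=\text{const}$ is irreducible.

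A dominant rational self-map $g$ of $\mathbb P^2$ is given by three coprime forms of degree $\deg g$. It induces the embedding $g^*u=u\circ g$ of $M$ into itself. We put $e_g=[M:g^*M]$, so that $e_g\le(\deg g)^2$. The map is birational if and only if $e_g=1$.

A *model* is a surface obtained from $\mathbb P^2$ by blowing up points. A *prime* is the valuation of $M$ given by an irreducible curve on some model. It is *visible* if it comes from a curve in $\mathbb P^2$, and it then has a degree.

The image $g(v)$ of a prime $v$ and the ramification index $r_g(v)$ are defined by $v\circ g^*=r_g(v)\,g(v)$. Let $d_g(v)$ be the degree of the extension of residue fields. Both numbers are multiplicative under composition, and for every prime $w$,

$$\sum_{g(v)=w}r_g(v)\,d_g(v)=e_g. \tag{1}$$

A visible prime with $r_g(v)>1$ lies in the Jacobian curve of $g$, which has degree $3\deg g-3$. This is also true when $g(v)$ is invisible, since $g$ then contracts $v$.

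A *divisor* is a $\mathbb Q$-divisor on a model, identified with its pull-backs to higher models. Let $\langle\alpha,v\rangle$ be the intersection number of a divisor $\alpha$ with the curve $v$, on any model that carries both. It is zero if $v$ is exceptional over a model carrying $\alpha$. The projection formula gives

$$g^*\alpha\cdot g^*\beta=e_g\,\alpha\cdot\beta,\qquad \langle g^*\alpha,v\rangle=d_g(v)\,\langle\alpha,g(v)\rangle .$$

Let $H$ be a line. Then $g^*H$ is nef and $g^*H\cdot H=\deg g$. Hence, if $v$ and $g(v)$ are visible,

$$d_g(v)\deg g(v)\le\deg g\cdot\deg v. \tag{2}$$

Let $F$ be a fibre of a non-constant function, on a model where the function is a morphism. By the Hodge index theorem, $\|\alpha\|=\sqrt{-\alpha^2}$ is a seminorm on the divisors orthogonal to $F$. For such divisors, $|\alpha\cdot\beta|\le\|\alpha\|\,\|\beta\|$.

### 2.2 Programming Model

We consider loops

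> **while** true **do** $\quad(v_1,\dots,v_m):=f(v_1,\dots,v_m)\quad$ **end while**

where $f$ is a tuple of rational functions over $k$. A *multi-path* loop chooses one of finitely many such updates non-deterministically in each iteration. **All updates are assumed to be dominant**, that is, their Jacobian determinants are not identically zero.

As in [15], guards are ignored and the initial values are independent symbols. We identify these symbols with the generators of $M=k(v_1,\dots,v_m)$. An update $f$ induces the embedding $\sigma=f^*$ of $M$, and the state after $n$ iterations is $\sigma^n(v)$.

The *invariant ideal* $I\subset M[X_1,\dots,X_m]$ consists of the polynomials that vanish at all reachable states. A *first integral* is an element of $M$ fixed by every update. The first integrals form a field $\mathcal C$.

The loop counter can be included as a variable with update $n:=n+1$. Its symbolic initial value only translates $n$, so this also covers a counter starting at zero.

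## 3 Polynomial Invariants and First Integrals

**Lemma 3.1.** *For any loop, single-path or multi-path, $I$ is generated by $\mathfrak p=\{P\in\mathcal C[X]:P(v)=0\}$. Generators of $I$ and generators of $\mathcal C$ can be computed from each other.*

*Proof.* Clearly $\mathfrak p\subset I$. Modulo $\mathfrak p$, every polynomial is an $M$-linear combination of monomials whose values $b_1,\dots,b_r$ at $v$ are linearly independent over $\mathcal C$. Let $W\subset M^r$ be the span of the images of $b=(b_1,\dots,b_r)$ under all compositions of updates, including the empty one. It suffices to show that $W=M^r$.

Each update maps the reduced echelon basis of $W$ to a reduced echelon family in $W$ of the same size. It therefore fixes that basis, and $W$ is defined over $\mathcal C$. No non-zero linear form over $\mathcal C$ vanishes at $b$, so $W=M^r$.

If $\mathcal C$ is generated by the functions $h_i=p_i/q_i$, then $I$ is the saturation of $\langle p_i(X)-h_iq_i(X)\rangle$ by $\prod q_i(X)$. Conversely, the coefficients of a reduced Gröbner basis of $I$ generate $\mathcal C$. Both facts are standard for the ideal of $v$ over a subfield [22]. ∎

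**Definition 3.2.** The *solvable part* of a single-path loop is
$$B=\{u\in M:\ \deg\sigma^nu\text{ is bounded in }n\}.$$

It is a $\sigma$-stable field containing $\mathcal C$.

**Lemma 3.3.** *For a loop in two variables, exactly one of the following holds.*

1. *$B=k$.*
2. *$B=k(t)$, where $t$ is primitive and $\sigma t=\tau(t)$ for a Möbius transformation $\tau$.*
3. *$B=M$. In this case $f$ is birational and $\deg f^n$ is bounded.*

*Proof.* Suppose $w\in M$ is algebraic over $B$. Then $\sigma^nw$ is a root of a non-zero polynomial of fixed degree whose coefficients have bounded degree. By Gauss's lemma, $w\in B$. So $B$ is algebraically closed in $M$, and it equals $k$, or $M$, or $k(t)$ with $t$ primitive.

If $B=k(t)$, write $\sigma t=R(t)$. Then $\deg\sigma^nt=(\deg R)^n\deg t$, so $\deg R=1$. If $B=M$, then $e_f^n\le(\deg f^n)^2$ is bounded, so $e_f=1$. ∎

Independent groups of variables can be related only through their solvable parts.

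**Lemma 3.4.** *Let the update be $(v,w):=(f_1(v),f_2(w))$ for tuples $v,w$. Let $B_1\subset k(v)$ be the solvable part of $f_1$. Then $\mathcal C\subset B_1(w)$.*

*Proof.* Write $h\in\mathcal C$ as a quotient of coprime polynomials in $k(v)[w]$, with one coefficient equal to 1. Let $h_n$ be obtained by applying $(f_1^n)^*$ to the coefficients. It is again in lowest terms.

Now view $h_n$ as a function of $v$ over $k(w)$. Applying the field embedding $(f_2^n)^*$ to its coefficients gives $h$. So $h_n$ and $h$ have the same degree in $v$. The coefficients of $h_n$ with respect to $w$ are therefore quotients of polynomials of bounded degree. Hence the coefficients of $h$ lie in $B_1$. ∎

**Example 3.5.** Consider the update
$$(x,y,n):=(y,\ y^2+y-x^2+1,\ n+1).$$
The degrees of the iterates of $x$ and $y$ grow exponentially. However, the primitive function $t=y-x^2$ satisfies $\sigma t=t+1$. The map on $(x,y)$ is two-to-one, so its solvable part is $k(t)$ by Lemma 3.3. Lemma 3.4 gives $\mathcal C=k(t-n)$. With the counter starting at zero, all invariants follow from $y-x^2-n=y(0)-x(0)^2$.

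In this example we guessed $t$. In general we need to know how far to search.

## 4 A Degree Bound for Non-Invertible Updates

**Theorem 4.1.** *Let $f$ be a dominant, non-birational rational self-map of $\mathbb P^2$ of degree $D$. Let $t$ be primitive with $t\circ f=\tau(t)$, where $\tau$ is a Möbius transformation. Then*
$$\deg t\le D^{408}.$$
*If $\tau$ is the identity or has order greater than 12, possibly infinite, then $\deg t\le D^{34}$.*

We keep these hypotheses throughout the section. Put $\sigma=f^*$, $e=e_f$, $\delta=\deg t$ and $K=k(t)$. Thus $2\le e\le D^2$ and $\sigma K=K$.

Let $V$ be the model obtained by blowing up the base points of the pencil, including infinitely near ones. There are at most $\delta^2$ of them. Let $F_b$ be the fibre of $t:V\to\mathbb P^1$ over $b$. It is connected. Its numerical class $F$ satisfies $f^*F=F$, $F^2=0$ and $H\cdot F=\delta$.

A prime is *horizontal* if it is trivial on $K$. Otherwise it lies over some $b\in\mathbb P^1$ and has a *multiplicity* $m_v=\operatorname{ord}_vF_b$. In that case $f(v)$ lies over $\tau b$, and
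$$m_v=r_f(v)\,m_{f(v)}. \tag{3}$$

The horizontal primes are the closed points of the generic fibre $\Gamma$, a smooth projective curve over $K$. We write $\operatorname{rdeg}$ for the degree of a point or of a function on $\Gamma$. For $u\notin K$ we have $\operatorname{rdeg}u=[M:K(u)]$, and so $\operatorname{rdeg}\sigma u=e\operatorname{rdeg}u$.

### 4.1 Consequences of the Hodge Index Theorem

**Lemma 4.2.** *For all $n\ge0$, we have $\deg f^n\le7De^n$.*

*Proof.* Put $W_n=e^{-n}(f^n)^*H$. Then $W_n\cdot F=\delta$, so the differences of the $W_n$ are orthogonal to $F$. We have
$$\|W_n-W_0\|^2=2e^{-n}\deg f^n-1-e^{-n},\qquad \|W_{n+1}-W_n\|=e^{-n/2}\|W_1-W_0\|. \tag{4}$$
Since $\|W_1-W_0\|^2\le2D/e$, the triangle inequality gives $\|W_n-W_0\|^2\le2D/(\sqrt e-1)^2\le12D$. Hence $e^{-n}\deg f^n\le1+6D$. ∎

The next lemma shows that it is enough to find one function with small degrees.

**Lemma 4.3.** *Let $u\in M\setminus k$ and $s\ge1$, with $\operatorname{rdeg}u\le s$.*

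1. *If $u\notin K$ and $\sigma u$ is algebraic over $k(u)$, then $\delta\le6sD$.*
2. *Otherwise, $\delta\le s(e+D)\deg u$.*

*Proof.* (1) Replace $u$ by a generator of the algebraic closure of $k(u)$ in $M$, and replace $s$ by its relative degree. Neither step increases $s$. Now $\sigma u=R(u)$, and comparing relative degrees gives $\deg R=e$.

The fibre class $G$ of $u$ satisfies $f^*G=eG$, $G^2=0$, $G\cdot F=s$ and $G\cdot H=\gamma$, where $\gamma=\deg u\ge1$. It follows that $f^*H\cdot G=\gamma$. Also, $f^*H\cdot F=e\delta$. The class $\alpha=sH-\delta G-\gamma F$ is orthogonal to $F$ and $G$, and
$$\alpha^2=s(s-2\gamma\delta),\qquad \alpha\cdot f^*\alpha=s\bigl(sD-(e+1)\gamma\delta\bigr).$$
From $|\alpha\cdot f^*\alpha|\le\sqrt e\,\|\alpha\|^2$ we get $(\sqrt e-1)^2\gamma\delta\le sD$. Thus $\delta\le 6sD$.

(2) If $u\in K$, then $\delta\le\deg u$. So assume that $u$ and $\sigma u$ are algebraically independent. On a general member of the pencil they satisfy a relation $P(u,\sigma u)=0$, of degree at most $es$ in the first argument and at most $s$ in the second. The numerator of $P(u,\sigma u)$ is a non-zero polynomial of degree at most $es\deg u+sD\deg u$. It vanishes on an irreducible curve of degree $\delta$. ∎

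### 4.2 Reducible Members of the Pencil

Call a visible prime a *source* if it is the image under $f$ of an invisible or ramified prime.

The sources have total degree at most $4D^2$. To see this, resolve the base points of $f$, and let $\mu_p$ be their multiplicities. An invisible prime with visible image has $\langle f^*H,v\rangle>0$, so it is an exceptional curve of this resolution. The images of these curves have total degree at most $\sum\mu_p\le D^2$. By (2), the visible images of the components of the Jacobian curve have total degree at most $3D^2$.

Let $N$ be the least integer with $2^N>18\delta^6$.

**Proposition 4.4.** *There is a reduced plane curve $Z$, containing all sources, such that $\deg Z\le84D^3N$ and every member of the pencil has at most one component outside $Z$.*

*Proof.* For a visible prime $C$, put
$$w(C)=\sum_{j=0}^{N-1}\ \sum_{\substack{E\text{ source}\\ f^j(E)=C}}e^{-j}d_{f^j}(E).$$
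By (2) and Lemma 4.2, $\sum_Cw(C)\deg C\le N\cdot7D\cdot4D^2$. Let $Z$ be the union of the curves $C$ with $w(C)\ge1/3$. Then $Z$ contains the sources and satisfies the degree bound.

*Step 1: preimages of curves outside $Z$ are mostly visible.* Let $g=f^N$, and give each prime the mass $p(v)=e^{-N}r_g(v)d_g(v)$. By (1), the $g$-preimages of a visible prime $C$ have total mass 1. We claim that the invisible ones have mass at most $w(C)$.

If $v$ is invisible and $g(v)=C$, then the list $f(v),\dots,f^N(v)$ contains a source. Let $E=f^{N-j}(v)$ be the last one. All later entries are visible and are not sources, so $r_{f^j}(E)=1$. By (1), the primes $v'$ with $f^{N-j}(v')=E$ have total mass $e^{-j}d_{f^j}(E)$. Summing over $j$ and $E$ proves the claim.

*Step 2: a divisor that separates two components.* Suppose that $C\ne C'$ are visible primes over $b$, both outside $Z$. By Zariski's lemma, the kernel of the intersection form on the components of $F_b\subset V$ is spanned by $F_b$. So there is a divisor $\alpha=\sum a_vm_vv$, supported on $F_b$, with
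$$\langle\alpha,C\rangle=1/m_C,\qquad\langle\alpha,C'\rangle=-1/m_{C'},$$
and $\langle\alpha,v\rangle=0$ for every other prime $v$ over $b$. We have
$$-\alpha^2=a_{C'}-a_C=\sum_{\{v,v'\}}m_vm_{v'}(v\cdot v')(a_v-a_{v'})^2,$$
where the sum runs over pairs of distinct components of $F_b$ on $V$.

The fibre has at most $\delta+\delta^2\le2\delta^2$ components. Apply the Cauchy–Schwarz inequality along a chain of distinct components that joins $C$ to $C'$. This gives $(a_{C'}-a_C)^2\le2\delta^2\|\alpha\|^2$, and hence $\|\alpha\|^2\le2\delta^2$.

*Step 3: pulling back.* Put $\beta=e^{-N}g^*\alpha$. Then $\beta\cdot F=0$ and $\|\beta\|^2\le2\delta^2e^{-N}$. By (3) and the projection formula, a prime $v$ over $b'=\tau^{-N}b$ satisfies
$$m_v\langle\beta,v\rangle=\begin{cases}p(v)&\text{if }g(v)=C,\\-p(v)&\text{if }g(v)=C',\\0&\text{otherwise.}\end{cases}$$

Let $T=\sum m_vv$ be the divisor on $V$ formed from the *visible* primes $v$ with $g(v)=C$. Since $0\le T\le F_{b'}$, we have $0\le\operatorname{ord}_vT\le m_v$ for every prime $v$ over $b'$. This order equals $m_v$ at the visible preimages of $C$, and it equals 0 at the visible preimages of $C'$. Step 1 now gives
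$$\beta\cdot T=\sum_v\operatorname{ord}_v(T)\,\langle\beta,v\rangle\ \ge\ 1-w(C)-w(C')>\tfrac13 .$$

On the other hand, $T$ is the strict transform of a plane divisor of degree at most $\delta$ under at most $\delta^2$ blow-ups. So $\|T\|^2\le\delta^4$. Therefore
$$\tfrac19<\|\beta\|^2\,\|T\|^2\le2\delta^62^{-N},$$
which contradicts the choice of $N$. ∎

We write $C_b$ for the visible prime over $b$ that lies outside $Z$, when there is one.

**Lemma 4.5.** *Suppose that $\tau$ has order greater than 4 and that $\delta>14D^2\deg Z$. Let $b$ be a point not fixed by $\tau$. Then $C_b$ exists, has multiplicity one, and is the only preimage of $C_{\tau b}$ under $f$.*

*Proof.* At most four members of the pencil lack a component of degree greater than $\delta/2$. Indeed, by Proposition 4.4, five such members would meet a general line in at most $5\delta/2+\deg Z$ distinct points. The Hurwitz formula for $t$ on this line would give $5\delta/2-\deg Z\le2\delta-2$, contrary to the assumption on $\delta$.

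So for some $n\ge1$, the member over $\tau^nb$ has a component $C$ of degree greater than $\delta/2$. Its multiplicity is one. We show by induction on $j$ that $C$ has a single preimage $C^{(j)}$ under $f^j$, which is visible, unramified, and of degree greater than $\delta/(14D)$.

Assume this for $j$. Then $C^{(j)}$ is not in $Z$, so it is not a source. Its preimages are thus visible and unramified. By (2), they have degree greater than $\delta/(14D^2)$, so they lie outside $Z$. By Proposition 4.4 there is only one, $C^{(j+1)}$. Now (1) gives $d_{f^{j+1}}(C^{(j+1)})=e^{j+1}$. Hence $\deg C^{(j+1)}\ge\deg C/(7D)$ by (2) and Lemma 4.2, which completes the induction.

Thus $C_b=C^{(n)}$ and $C_{\tau b}=C^{(n-1)}$. The multiplicity is one by (3). ∎

### 4.3 Logarithmic Forms

The functions constructed next may have very large degree. We pass to their logarithmic derivatives, whose degrees depend only on the supports of their divisors.

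**Lemma 4.6.** *Suppose that $\Gamma$ has genus at most one. Let $R$ be a set of five horizontal primes of total relative degree at most $s$, whose visible members have total degree at most $\ell$. Assume that every divisor of degree zero on $\Gamma$ supported on $R$ has a non-zero multiple that is principal. Then there is a function $u\in M\setminus k$ with*
$$\operatorname{rdeg}u\le s,\qquad\deg u\le2(\ell+\deg Z).$$

*Proof.* There are four functions whose divisors on $\Gamma$ are linearly independent and supported on $R$. On the group they generate, consider the homomorphism
$$h\longmapsto\sum_b\operatorname{ord}_{C_b}(h)/m_{C_b}\in\mathbb Q .$$
Its kernel has rank at least three. Divisors of degree zero on $\mathbb P^1$ are principal. So for $h$ in the kernel, some power of $h$ times an element of $K^\times$ has order zero along every $C_b$.

We obtain functions $h_1,h_2,h_3$ with linearly independent divisors on $\Gamma$. Their zeros and poles in $\mathbb P^2$ lie in $Z$ or in the visible members of $R$. Let $Q$ be the reduced equation of the union of these curves, and put $\omega_i=dh_i/h_i$. Residues show that the restrictions of the $\omega_i$ to $\Gamma$ are linearly independent over $k$.

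If $\omega_1\wedge\omega_2=0$, define $u$ by $\omega_2=u\omega_1$. Then $u\notin k$. Otherwise, write $\omega_3=u_1\omega_1+u_2\omega_2$. One of the coefficients is not in $k$, and we call it $u$. It is a quotient of two forms $\omega_i\wedge\omega_j$.

In homogeneous coordinates, the forms $Q\omega_i$ have polynomial coefficients of degree $\deg Q-1$. The function $u$ is a quotient of two such coefficients or of two $2\times2$ minors. Hence $\deg u\le2\deg Q$.

At a horizontal prime with local parameter $z$, the regular one-forms have the basis $dt,dz$. Each $\omega_i$ is a constant multiple of $dz/z$ plus a regular form, and the constant is zero outside $R$. So $\omega_i\wedge\omega_j=dt\wedge\eta_{ij}$, where $\eta_{ij}$ is a differential on $\Gamma$ with at most simple poles, all in $R$. The restrictions of the $\omega_i$ have the same property. In both cases, $u$ is a quotient of two sections of a line bundle of degree at most $s$ on $\Gamma$. ∎

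### 4.4 Proof of the Degree Bound

*Proof of Theorem 4.1.* If $\tau$ has order $m\le12$, replace $f$ by $f^m$, whose degree is at most $D^{12}$. It therefore suffices to prove the second assertion. Assume that $\tau$ is the identity or has order greater than 12. We first show that
$$\delta\le384\,D^{17}N. \tag{5}$$

This is immediate if $\delta\le14D^2\deg Z$, so assume the opposite. When $\tau$ is not the identity, choose $t$ so that $\tau(t)=qt$ or $\tau(t)=t+1$. Let $U$ be the complement of the fixed points of $\tau$, which is $\mathbb A^1\setminus\{0\}$ or $\mathbb A^1$, respectively. Lemma 4.5 applies to all $b\in U$.

The function fields $M$ and $\sigma M$ have the same genus over $K$. By the Hurwitz formula, there are two possibilities.

- $\Gamma$ has genus zero, and $\sum(r_f(v)-1)\operatorname{rdeg}v=2e-2$, summed over the horizontal primes.
- $\Gamma$ has genus one, and no horizontal prime is ramified.

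For a finite non-empty set $R_0$ of horizontal primes, put $R_{i+1}=R_i\cup f^{-1}(R_i)$. We use the following observation.

$(*)$ *Either $R_4$ has at least five elements, or $f^{-1}(R_4)=R_4$ and $r_f(v)=e$ for all $v\in R_4$.*

Indeed, if $|R_4|<5$, then the sequence has stabilized. Every prime has a preimage, so $f$ permutes $R_4$ and each member has only one preimage. Since $\operatorname{rdeg}v=d_f(v)\operatorname{rdeg}f(v)$, we have $d_f(v)=1$ along each cycle. Now (1) gives $r_f(v)=e$.

**Case 1: five horizontal primes are available.** If $\Gamma$ has genus zero, let $R_0$ be the set of ramified horizontal primes, and suppose that $|R_4|\ge5$. The members of $R_4$ are ramified for $f^5$. So their total relative degree is at most $2e^5$, and the visible ones have total degree at most $3D^5$.

If $\Gamma$ has genus one and $\tau$ is the identity, then $f$ induces a self-map of $\Gamma$ of degree $e$. It has between 1 and $(\sqrt e+1)^2\le4e$ geometric fixed points. Let $R_0$ consist of the corresponding primes. By $(*)$, $R_4$ has at least five elements. Its total relative degree is at most $4e^5$.

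Take a fixed point as the origin. The geometric points of $R_4$ then lie in the kernel of the isogeny $f^5-f^4$, so they are torsion points. This gives the hypothesis on divisors in Lemma 4.6. The visible members of $R_4$ lie in the locus where the plane maps $f^4$ and $f^5$ agree, so their total degree is at most $D^4+D^5$.

In both situations, Lemma 4.6 applies with $s=4D^{10}$ and $\ell=3D^5$. It gives a function $u$ with $\deg u\le6D^5+168D^3N\le48D^5N$. Since $e+D\le2D^2$, Lemma 4.3 yields (5).

**Case 2: $\Gamma$ has genus zero and $|R_4|<5$.** Here $R_0$ is again the set of ramified horizontal primes. By $(*)$ and the Hurwitz formula, $R_4=R_0$ consists of two totally ramified geometric points.

Let $K'$ be the field of definition of these points, so $[K':K]\le2$. Write $M'=MK'=K'(z)$, with the two points at $z=0$ and $z=\infty$. The automorphisms $z\mapsto\zeta z$ with $\zeta^e=1$ fix $\sigma M$. If $K'\ne K$, the involution $\iota$ of $M'/M$ swaps the two points, so $z\,\iota(z)\in K'$.

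We claim that if $\tau$ is not the identity, then $K'/K$ is unramified over $U$. Suppose it ramifies at $b\in U$. Since $C_b$ has multiplicity one, it ramifies in $M'$. Its unique extension $v$ has the same value group on $M'$ as on $K'$, and $\iota$ acts trivially on its residue field.

Rescale $z$ by an element of $K'$ so that $v(z)=0$. The residue of $z^2$ then equals that of $z\,\iota(z)$, which lies in $k$. So the residue of $z$ is some $c\in k^\times$. By Lemma 4.5, $v$ is the only extension to $M'$ of its restriction to $\sigma M$. It is therefore invariant under $z\mapsto\zeta z$. This gives $\zeta c=c$ for all $e$-th roots of unity, a contradiction.

We can now extend $\sigma$ to $M'$, commuting with $\iota$. If $\tau$ is the identity, let $\sigma$ fix $K'$. Otherwise, the claim shows that $K'=k(t')$, where either $t'=t$, or $\tau(t)=qt$ and $t'=\sqrt t$. In the latter case put $\sigma t'=\sqrt q\,t'$. Since $f^{-1}(R_0)=R_0$, we have
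$$\sigma z=az^{\varepsilon},\qquad a\in K'^\times,\quad\varepsilon=\pm e .$$

If $\tau$ is not the identity, we normalize further. Above each point of the $t'$-line over $U$ there is exactly one prime extending the corresponding $C_b$. These primes have multiplicity one and are permuted by $f$. Rescale $z$ by an element of $k(t')$ so that it has order zero at all of them. Then $a$ has no zero or pole over $U$. So $a$ is a monomial in $t'$, and it is constant if $\tau$ is a translation.

For every $\tau$ we now have $\sigma a/a\in k^\times$. Hence $h=az^{\varepsilon-1}$ satisfies $\sigma h=ch^\varepsilon$ for some $c\in k^\times$.

If $K'=K$, put $u=h$. Otherwise, $\nu=h\,\iota(h)\in K'$ satisfies $\sigma\nu=c^2\nu^\varepsilon$. Since $\sigma$ is an automorphism of $K'$, comparing degrees gives $\nu\in k$. We then put $u=h+\nu/h\in M$.

In either case, $u\notin K$, $\operatorname{rdeg}u\le2e+2$, and $\sigma u\in k(h)$ is algebraic over $k(u)$. Lemma 4.3(1) gives (5).

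**Case 3: $\Gamma$ has genus one and $\tau$ has order greater than 12.** Let $\Sigma$ be the set of points $b$ over which every prime is a rational curve. The relatively minimal model of the fibration is a rational surface of Euler number 12. Each fibre over $\Sigma$ contributes at least 1 to this number, so $|\Sigma|\le12$.

A preimage of a prime of positive genus has positive genus. Hence $\tau\Sigma\subset\Sigma$, and $\Sigma$ is disjoint from $U$. Every fibre over $U$ in the minimal model is therefore a multiple of a smooth elliptic curve. It is reduced, because $C_b$ has multiplicity one.

We thus have a smooth projective family of genus one curves over $U$. Since $U$ is not hyperbolic, all its fibres are isomorphic to one curve $E$. A polarized genus one curve has finitely many automorphisms, so the family becomes a product over a connected finite étale cover of $U$, with the covering group acting diagonally. Such a cover is cyclic, of the form $t=t'^n$, with $n=1$ if $U=\mathbb A^1$.

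So $M$ is the fixed field in $k(\mathbb P^1\times E)$ of an automorphism $(\zeta,\phi)$, where $\phi\in\operatorname{Aut}E$ has finite order. The subfield $k(E)^\phi$ of $M$ is rational, say $k(u)$. Hence $\phi$ is not a translation, and its order is at most 6. It follows that $1\le\operatorname{rdeg}u\le6$.

The map $\tau$ lifts to the cover, so $f$ lifts to $\mathbb P^1\times E$. Every rational map $\mathbb P^1\times E\to E$ is constant along $\mathbb P^1$. Thus $\sigma u\in k(E)$ is algebraic over $k(u)$, and Lemma 4.3(1) gives (5).

**Conclusion.** The three cases are exhaustive, so (5) holds. We have $N\le6+6\log_2\delta$. If $\delta>D^{34}$, then (5) gives $\sqrt\delta<2304\,(1+\log_2\delta)$. This inequality is false for $\delta\ge2^{34}$, and $D\ge2$. Hence $\delta\le D^{34}$. ∎

**Example 4.7.** The theorem fails for birational maps. For a positive integer $m$, the hypergeometric update
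$$(x,y):=\bigl(x+1,\ y(x+m)/x\bigr)$$
has degree 2. Its first integrals are generated by the primitive function $y/\bigl(x(x+1)\cdots(x+m-1)\bigr)$, which has degree $m$.

## 5 Computing the Invariant Ideal

From now on $k=\overline{\mathbb Q}$. For a birational map $f$ of the plane we use two published results.

- **[12, Theorem 0.2].** If $\deg f^n$ is unbounded and does not grow exponentially, then $f$ preserves a fibration of genus zero or one.
- **[6, Theorem A and Remark 1.1].** If $\deg f^n$ is bounded, then $f$ has finite order or is birationally conjugate to an affine automorphism of $\mathbb A^2$.

**Proposition 5.1.** *Given a dominant rational map in two variables, one can compute algebraically independent generators of its solvable part $B$, and a positive power of $\sigma$ that acts on them by an invertible affine map.*

*Proof.* For each $\delta$, quantifier elimination decides whether there is a non-constant $t$ of degree at most $\delta$ with $\sigma t=\tau(t)$ for some Möbius transformation $\tau$. If so, it finds one. Any solution lies in $B$. A solution of least degree is primitive, because a generator of the algebraic closure of $k(t)$ in $M$ is again a solution. After a Möbius change of $t$, the map $\tau$ is affine.

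Compute $e_f$. If $e_f\ge2$, search up to degree $D^{408}$. By Lemma 3.3 and Theorem 4.1, $B=k$ if there is no solution. Otherwise $B=k(t)$ for a solution $t$ of least degree.

Now let $f$ be birational. If a solution exists, then (4) holds with $e=1$ and gives $\deg f^n\le1+n^2(D-1)$. Search in parallel for an $n$ that violates this inequality and for a solution $t$ of least degree. By the two quoted results, one search succeeds. In the first case $B=k$.

In the second case it suffices to decide whether $\deg f^n$ is bounded. If it is unbounded, then $B=k(t)$. If it is bounded, then $B=M$, and enumeration finds either the order of $f$ or a conjugacy to an affine map. We distinguish cases by the genus of the generic fibre of $t$.

*Genus at least two.* The degrees are bounded. Otherwise $B=k(t)$ would be the only invariant fibration, and its genus would be at most one.

*Genus one.* The map acts as an automorphism of the relatively minimal model. We compute this model by resolving the pencil and contracting $(-1)$-curves in fibres, and we compute the action on its Picard lattice from intersection numbers. The degrees are bounded if and only if this integer matrix has finite order.

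*Genus zero.* By Tsen's theorem $M=k(t,z)$, and we find $z$ by enumeration. Then $\sigma z$ is the image of $z$ under the Möbius action of a matrix $A\in\mathrm{GL}_2(k(t))$. The matrix for $\sigma^nz$ is $A_n=A(\tau^{n-1}t)\cdots A(t)$. For $b\in\mathbb P^1$, put
$$\lambda_b(A)=\operatorname{ord}_b\det A-2\min_{i,j}\operatorname{ord}_bA_{ij}.$$
This is the distance by which $A$ moves the standard vertex of the Bruhat–Tits tree at $b$ [25]. The sum $\sum_b\lambda_b(A_n)$ is twice the degree in $t$ of $A_n$, scaled to have coprime polynomial entries. We must decide whether this sum is bounded.

If $\tau$ has finite order, pass to an iterate for which $\tau$ is the identity. The sum is then bounded if and only if the ratio of the eigenvalues of $A$ is constant, that is, $(\operatorname{tr}A)^2/\det A\in k$.

If $\tau$ has infinite order, sort the finitely many points with $\lambda_b(A)>0$ into $\tau$-orbits. This only requires testing whether an algebraic number is an integer, or an integer power of a given algebraic number. Other orbits contribute nothing.

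On each infinite orbit, choose a segment $b,\dots,\tau^{\ell-1}b$ that contains all these points. Whenever $c,\dots,\tau^{n-1}c$ covers the segment, we have $\lambda_c(A_n)=\lambda_b(A_\ell)$. The partial overlaps contribute a bounded amount. So the orbit contributes $n\lambda_b(A_\ell)+O(1)$, and we test whether $\lambda_b(A_\ell)=0$.

At a fixed point $b$, the map acts semilinearly, as an isometry of the tree. Its translation length is $\max(0,\lambda_b(A_2)-\lambda_b(A))$. So $\lambda_b(A_n)$ is bounded if and only if $\lambda_b(A_2)\le\lambda_b(A)$. ∎

**Theorem 5.2.** *Consider a single-path loop over $\overline{\mathbb Q}$ with symbolic initial values and a dominant update. Suppose its variables are partitioned into blocks, each updated from its own variables only, and that each block is affine or has at most two variables. Then generators of the field of first integrals and of the invariant ideal are computable.*

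*In particular, it is decidable whether a dominant rational map of the plane over $\overline{\mathbb Q}$ has a non-constant rational first integral.*

*Proof.* We compute the solvable part of each block. For two variables, use Proposition 5.1. For an affine block it is the whole field. For one variable it is the whole field if the update is a Möbius transformation, and $k$ otherwise.

Apply Lemma 3.4 to one block after another, each time replacing the block by its solvable part. This shows that $\mathcal C$ lies in the compositum $B'$ of the solvable parts. It is a rational function field, and a known power $\sigma^m$ acts affinely on suitable generators.

This affine loop has C-finite closed forms. Its invariant ideal is computable by [18, 19], and Lemma 3.1 gives generators $h_1,\dots,h_r$ of the fixed field of $\sigma^m$ in $B'$. The field $\mathcal C$ is the subfield fixed by the finite cyclic group generated by $\sigma$. It is generated by the coefficients of
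$$\prod_{j=0}^{m-1}\Bigl(T-\sum_iT_i\,\sigma^jh_i\Bigr),$$
where $T,T_1,\dots,T_r$ are indeterminates. Lemma 3.1 now gives $I$. ∎

**Theorem 5.3.** *For a multi-path loop in two variables over $\overline{\mathbb Q}$, with symbolic initial values and dominant updates, generators of the field of first integrals and of the invariant ideal are computable.*

*Proof.* Enumerate the monoid generated by the updates, and compute the fixed field of each element by Theorem 5.2. Stop when the list is closed under composition, or when some fixed field has transcendence degree at most one.

This process terminates. If all fixed fields have transcendence degree two, then every element has finite order. The monoid is then a finitely generated torsion group of birational maps. By Cantat's Tits alternative [9], a finitely generated group of plane birational maps is virtually solvable or contains a non-abelian free group. So our group is finite.

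If the monoid is finite, compute its fixed field as in the previous proof. If some element has fixed field $k$, then $\mathcal C=k$.

Otherwise, some element has a fixed field of transcendence degree one. Take a non-constant $h$ in it, and a non-constant $t$ of least degree with $dt\wedge dh=0$. Then $t$ is primitive and $\mathcal C\subset k(t)$.

If $\mathcal C\ne k$, then $k(t)$ is the algebraic closure of $\mathcal C$ in $M$. Every update then acts on $t$ by a Möbius transformation, and these transformations generate a finite group $G$. Both conditions are decidable, the second by [20]. If they hold, then $\mathcal C=k(t)^G$. If not, $\mathcal C=k$. Lemma 3.1 again gives $I$. ∎

**Example 5.4.** The iteration of the arithmetic and harmonic means,
$$(x,y):=\Bigl(\frac{x+y}2,\ \frac{2xy}{x+y}\Bigr),$$
is two-to-one and fixes the primitive function $t=xy$. So $B=\mathcal C=k(xy)$. Add the second path $(x,y):=(x^2,\,-y/x)$, which sends $t$ to $-t$. Then $\mathcal C=k(t^2)$, and all invariants follow from $x^2y^2=x(0)^2y(0)^2$.

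## 6 Conclusion and Future Work

For loops in two variables over $\overline{\mathbb Q}$, with dominant rational updates and symbolic initial values, all polynomial invariants are computable. The main new ingredient is the polynomial degree bound for non-invertible updates.

We have not implemented the algorithm. The exponent 408 comes from crude estimates and is too large for a direct search, so the true order of the bound is of practical interest.

Two further questions remain open. The first concerns concrete initial values, where the orbit may lie on a periodic curve even though no first integral exists. The second concerns three mutually dependent variables. The natural first case is a two-variable update whose coefficients depend on the loop counter, which includes the discrete Painlevé equations.
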